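\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbS}{\mathbb{S}}
\newcommand{\dbF}{\mathbb{F}}
\newcommand{\dbP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\Th}{\Theta}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{\bf A Short Proof of the Riccati Characterization of Equilibria in
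Forward-Backward Stochastic Linear Quadratic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\"u and Ma proved that a forward-backward stochastic linear quadratic problem
with deterministic coefficients and possibly indefinite weights has a linear
closed-loop equilibrium strategy exactly when a generalized equilibrium Riccati
equation is solvable. We give a short proof that uses no adjoint equation. We
solve the perturbed backward equation explicitly and then read off the perturbed
cost from It\^o's formula. The weights need only be $1/2$-H\"older continuous in
the initial time, instead of Lipschitz, and this exponent is sharp. We also give a
short proof of well-posedness of the Riccati equation in dimension one, under
sign and nondegeneracy conditions.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. Primary 93E20, 49N10.

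\medskip

\noindent{\bf Key Words}. closed-loop equilibrium strategy, equilibrium Riccati
equation, forward-backward system, indefinite weights.

\section{Introduction}

Fix $T>0$ and a one-dimensional Brownian motion $W$ on a complete probability
space $(\Omega,\cF,\dbP)$. Let $\dbF=\{\cF_t\}_{t\ge0}$ be its augmented
filtration, and write $\mE_t=\mE(\cdot\,|\,\cF_t)$. The transpose, Moore--Penrose
inverse, range and spectral norm of a matrix $M$ are written $M^\top$,
$M^\dagger$, $\cR(M)$ and $|M|$, and $\dbS^n$ is the set of symmetric $n\times n$
matrices. We write $L^2_{\cF_t}(\Omega;\dbR^k)$ for the square integrable
$\cF_t$-measurable random vectors, and $L^2_\dbF(t,T;\dbR^k)$ for the square
integrable adapted processes.

Given $t\in[0,T)$, $x\in L^2_{\cF_t}(\Omega;\dbR^n)$ and a control
$u\in L^2_\dbF(t,T;\dbR^k)$, the state $(X,Y,Z)$ takes values in
$\dbR^n\times\dbR^m\times\dbR^m$ and solves on $[t,T]$ the forward-backward
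stochastic differential equation (FBSDE)
\begin{equation}\label{state}
\begin{cases}
dX=(AX+Bu)\,ds+(CX+Du)\,dW,\\
dY=-(\wh AX+\wh Bu+\wh CY+\wh DZ)\,ds+Z\,dW,\\
X(t)=x,\qquad Y(T)=HX(T).
\end{cases}
\end{equation}
Here $H\in\dbR^{m\times n}$, and the other coefficients are deterministic,
bounded, measurable matrix functions of $s$ of the appropriate sizes. The
argument $s$ is usually suppressed. The cost is
\begin{equation}\label{cost}
\begin{aligned}
\cJ(t,x;u)=\frac12\mE_t\Big[&\int_t^T\big(\ip{Q(s,t)X}{X}+\ip{R(s,t)u}{u}
+\ip{M(s,t)Y}{Y}+\ip{N(s,t)Z}{Z}\big)ds\\
&+\ip{G_1(t)X(T)}{X(T)}+\ip{G_2(t)Y(t)}{Y(t)}\Big].
\end{aligned}
\end{equation}
The weights $Q,R,M,N$ on $[0,T]^2$ and $G_1,G_2$ on $[0,T]$ are deterministic,
continuous and symmetric. They may be indefinite.

\smallskip

{\bf Problem (TI-FBSLQ).} For each initial pair $(t,x)$, minimize $\cJ(t,x;u)$
over $u\in L^2_\dbF(t,T;\dbR^k)$.

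\smallskip

A minimizer chosen at time $t$ may cease to be one later, so one looks for
equilibria instead. For $\Th\in L^2(0,T;\dbR^{k\times n})$, put
$$
A_\Th=A+B\Th,\qquad C_\Th=C+D\Th,\qquad \wh A_\Th=\wh A+\wh B\Th .
$$
For $v\in L^2_{\cF_t}(\Omega;\dbR^k)$ and $0<\e\le T-t$, let
$w=\chi_{[t,t+\e]}v$ and $u^\e=\Th X+w$, where
\begin{equation}\label{closed}
dX=(A_\Th X+Bw)\,ds+(C_\Th X+Dw)\,dW,\qquad X(t)=x.
\end{equation}
The control obtained for $v=0$ is denoted by $\bar u$.

We use two textbook facts about linear equations (see
\cite[Sections 3.1 and 4.1]{LZ}). First, since $A_\Th$ and $C_\Th$ are
deterministic and square integrable, \eqref{closed} has a unique continuous
adapted solution, and $\mE\sup_s|X(s)|^2<\infty$. In particular, $u^\e$ is a
control. Second, for each control, \eqref{state} has a unique adapted solution
with $X,Y$ continuous and
$\mE[\sup_s(|X|^2+|Y|^2)+\int_t^T|Z|^2ds]<\infty$.

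\begin{definition}[\cite{LM}]\label{def}
We call $\Th\in L^2(0,T;\dbR^{k\times n})$ a closed-loop equilibrium strategy if
$$
\liminf_{j\to\infty}\frac{\cJ(t,x;u^{\e_j})-\cJ(t,x;\bar u)}{\e_j}\ge0
\qquad\text{a.s.}
$$
for every $t\in[0,T)$, all $x$ and $v$ as above, and every positive sequence
$\e_j\to0$.
\end{definition}

\begin{assumption}\label{H1}
For some constant $\cC$ and all $0\le t\le\tau\le s\le T$,
$$
\sum_{F\in\{Q,R,M,N\}}|F(s,t)-F(s,\tau)|+\sum_{i=1}^2|G_i(t)-G_i(\tau)|
\le\cC\sqrt{\tau-t}.
$$
\end{assumption}

This is implied by the Lipschitz condition assumed in \cite{LM}. From now on,
the value of $\cC$ may change at each occurrence.

The \emph{generalized equilibrium Riccati equation} of \cite{LM} has three parts.
The first is the following system on $0\le t\le s\le T$, in which $P_1=P_1(s;t)$,
$P_2=P_2(s)$, $P_3=P_3(s;t)$, and a dot means $d/ds$:
\begin{equation}\label{ric}
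\begin{cases}
\dot P_1+P_1A_\Th+A_\Th^\top P_1+C_\Th^\top P_1C_\Th+Q(s,t)+\Th^\top R(s,t)\Th=0,\\[2pt]
\dot P_2+P_2A_\Th+\wh A_\Th+\wh CP_2+\wh DP_2C_\Th=0,\\[2pt]
\dot P_3+P_3A_\Th+A_\Th^\top P_3+C_\Th^\top P_3C_\Th
 +P_2^\top M(s,t)P_2+C_\Th^\top P_2^\top N(s,t)P_2C_\Th=0,\\[2pt]
P_1(T;t)=G_1(t),\qquad P_2(T)=H,\qquad P_3(T;t)=0.
\end{cases}
\end{equation}
Solutions are understood to be continuous, and absolutely continuous in $s$.
Abbreviate
\begin{equation}\label{abbr}
\begin{aligned}
&P=P_1+P_3,&&\Pi(s,t)=P(s;t)+P_2^\top N(s,t)P_2,\\
&K=\wh B+P_2B+\wh DP_2D,\qquad&&\Sigma(s)=R(s,s)+D^\top\Pi(s,s)D,\\
&&&S(s)=B^\top P(s;s)+D^\top\Pi(s,s)C+K^\top G_2P_2 .
\end{aligned}
\end{equation}
The second part is the feedback law, with a parameter
$\theta_0\in L^2(0,T;\dbR^{k\times n})$:
\begin{equation}\label{feedback}
\Th=-\Sigma^\dagger S+(I-\Sigma^\dagger\Sigma)\theta_0 .
\end{equation}
The third part consists of the constraints
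\begin{equation}\label{constr}
\Sigma^\dagger S\in L^2(0,T;\dbR^{k\times n}),\qquad
\cR(S)\subseteq\cR(\Sigma)\ \text{ a.e.},\qquad \Sigma\ge0\ \text{ a.e.}
\end{equation}

Our purpose is to give a short proof of the following theorem. For Lipschitz
weights it is the main result of L\"u and Ma \cite[Theorem 1.1]{LM}. (All our
references to the contents of \cite{LM} are to its arXiv version of December
2023.)

\begin{theorem}\label{main}
Under Assumption \ref{H1}, Problem (TI-FBSLQ) has a closed-loop equilibrium
strategy if and only if, for some $\theta_0\in L^2(0,T;\dbR^{k\times n})$, the
system \eqref{ric}--\eqref{feedback} has a solution $(P_1,P_2,P_3)$ that
satisfies \eqref{constr}. For every such solution, \eqref{feedback} is a
closed-loop equilibrium strategy, and all closed-loop equilibrium strategies
arise in this way.
\end{theorem}

The theorem is false for every H\"older exponent below $1/2$.

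\begin{example}\label{ex1}
Let $0<\alpha<1/2$, $m=n=k=T=1$, $\wh B=H=G_2=1$ and $R(s,t)=t^\alpha$, and let
all other data vanish. Then $\Sigma(s)=s^\alpha$ and $S=P_2$, and
\eqref{ric}--\eqref{constr} hold with
$$
P_2(s)=\exp\Big(-\int_s^1r^{-\alpha}dr\Big),\quad \Th(s)=-s^{-\alpha}P_2(s),
\quad P_1(s;t)=t^\alpha\int_s^1\Th^2dr,\quad P_3=0.
$$
Yet there is no equilibrium strategy. Indeed, take any $\Th\in L^2(0,1)$ and put
$q(t)=1+\int_t^1\Th\,ds$. Under $u^\e$ we have $X\equiv x$ and $Y(t)=q(t)x+\e v$,
so
$$
\cJ(t,x;u^\e)-\cJ(t,x;\bar u)
=t^\alpha\int_t^{t+\e}\Big(\Th xv+\frac{v^2}2\Big)ds+\e q(t)xv+\frac{\e^2v^2}2 .
$$
Since $x$ is arbitrary, an equilibrium strategy must satisfy $q(0)=0$, and also
$t^\alpha\Th(t)+q(t)=0$ at its Lebesgue points. The second condition gives
$\dot q=s^{-\alpha}q$. Hence $q(0)=e^{-1/(1-\alpha)}$, which contradicts the
first.
\end{example}

We also reprove the scalar well-posedness result of \cite{LM}, under the
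following hypothesis.

\begin{assumption}\label{H2}
We have $m=n=k=1$. The weights $Q(s,t)$, $R(s,t)$, $M(s,t)$, $N(s,t)$ and
$G_1(t)$ are nonnegative for $0\le t\le s\le T$. For some $\delta>0$, we have
$\min\{R(t,t),N(t,t),D(t)^2\}\ge\delta$ for a.e.\ $t$.
\end{assumption}

\begin{theorem}\label{scalar}
Under Assumptions \ref{H1} and \ref{H2}, the system \eqref{ric}--\eqref{constr}
has exactly one solution for each $\theta_0\in L^2(0,T)$, and this solution does
not depend on $\theta_0$. The function $\Th=-S/\Sigma$ is the only closed-loop
equilibrium strategy.
\end{theorem}

\begin{remark}\label{rem}
The statement of \cite[Theorem 1.2]{LM} does not require $R(s,t)\ge0$ and
$N(s,t)\ge0$ for $s>t$. Its proof needs these inequalities when it asserts that
$P(t;t)\ge0$. We have added them because the conclusion is false without them;
see Example \ref{ex2}. This does not concern Theorem \ref{main}.
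\end{remark}

The equilibrium approach to time-inconsistency goes back to Strotz \cite{St}. For
linear quadratic problems with a forward state, Hu, Jin and Zhou \cite{HJZ}
studied open-loop equilibria by spike variations. Yong \cite{Y} constructed
closed-loop equilibria from multiperson games, and T.~Wang \cite{TW}
characterized them by a variational method. For FBSDEs, H.~Wang, Yong and Zhou
\cite{WYZ} used Feynman--Kac representations to prove a verification theorem,
which yields a sufficient condition in the linear quadratic case.

The necessary and sufficient condition, with indefinite weights and square
integrable strategies, is due to L\"u and Ma \cite{LM}. They expand the cost
around the unperturbed state and treat the resulting terms by duality. This takes
eleven steps, six adjoint equations and fourteen decoupling equations, several of
which turn out to coincide. L\"u, Ma and Wang \cite{LMW} later solved the Riccati
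equation in all dimensions under positivity and monotonicity conditions, but they
take the characterization from \cite{LM}. We know of no other proof of it.

Our proof is shorter for the following reasons.
\begin{enumerate}
\item We eliminate $(Y,Z)$ before expanding anything. Since $v$ is known at time
$t$, the perturbed backward state is $P_2X+\eta$, where $\eta$ solves an ordinary
differential equation (ODE) and vanishes after time $t+\e$.

\item It\^o's formula for $\ip{PX}{X}$ then gives the perturbed cost exactly. The
terms quadratic in $X$ cancel, and what remains involves only $\eta$ and $\mE_tX$
on $[t,t+\e]$. Thus two linear ODEs, in addition to \eqref{ric}, replace all the
adjoint equations and all the moment estimates for variations of the state.

\item The errors are controlled by one estimate,
$\int_t^{t+\e}(1+|\Th|)\,ds=o(\sqrt\e)$, which holds at every $t$. A single
expansion therefore proves both necessity and sufficiency.
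\end{enumerate}

The individual tools are known. Affine decoupling of linear FBSDEs is classical
\cite{MY}. Formulas of the type \eqref{YZ} below occur inside Steps 5 and 6 of the
proof in \cite{LM}, for the variation and the unperturbed state separately, where
they serve to evaluate adjoint processes. Computing a quadratic cost through a
Lyapunov equation is standard \cite{SY}. Direct computations of this kind for
time-inconsistent problems with a forward state appear in
\cite[Proposition 6.1]{Q} and \cite[Theorem 2.4]{CLW}. The sum $P_1+P_3$ is used
in \cite[Section 3]{LM} and in \cite{LMW}. Our contribution is the observation
that these tools, applied in the order above, make the duality argument
unnecessary.

We prove Theorem \ref{main} in Section \ref{sec2} and Theorem \ref{scalar} in
Section \ref{sec3}.

\section{Proof of Theorem \ref{main}}\label{sec2}

Fix $\Th\in L^2(0,T;\dbR^{k\times n})$ and put $h=1+|\Th|\in L^2(0,T)$. In this
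section, constants may depend on $\Th$. Taken in order, the equations in
\eqref{ric} are linear ODEs whose coefficients and free terms are bounded by the
integrable function $\cC h^2$. They therefore have unique solutions, bounded
uniformly in $(s,t)$. By uniqueness, $P_1$ and $P_3$ are symmetric.

For $t\le\tau$ and $i=1,3$, the difference $P_i(\cdot;t)-P_i(\cdot;\tau)$ solves
on $[\tau,T]$ a linear ODE with the same coefficients. By Assumption \ref{H1}, its
terminal value is bounded by $\cC\sqrt{\tau-t}$ and its free term by
$\cC\sqrt{\tau-t}\,h^2$. Also $|\dot P_2|\le\cC h$. The inequalities of Gronwall
and Cauchy--Schwarz give
\begin{equation}\label{holder}
|P_i(s;t)-P_i(s;\tau)|+|P_2(t)-P_2(\tau)|\le\cC\sqrt{\tau-t},
\qquad t\le\tau\le s,\quad i=1,3.
\end{equation}
As $|\dot P_i|\le\cC h^2$, it follows that $P_1$ and $P_3$ are jointly
continuous. So each $\Th$ determines a unique solution of \eqref{ric}, and hence
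bounded functions $K$, $\Sigma$ and $S$.

As in \cite{LM}, the substance of Theorem \ref{main} is a criterion for a given
strategy.

\begin{theorem}\label{crit}
Under Assumption \ref{H1}, $\Th\in L^2(0,T;\dbR^{k\times n})$ is a closed-loop
equilibrium strategy if and only if the functions $\Sigma$ and $S$ that it
determines satisfy
\begin{equation}\label{cond}
\Sigma\ge0\quad\text{and}\quad\Sigma\Th+S=0\qquad\text{a.e. on }[0,T].
\end{equation}
\end{theorem}

\begin{proof}
Fix $t,x,v,\e$, and let $X$ solve \eqref{closed}.

\medskip

{\bf Step 1}. We solve the backward equation. Define $\eta$ on $[t,T]$ by
\begin{equation}\label{eta}
\dot\eta=-\wh C\eta-Kw,\qquad\eta(T)=0.
\end{equation}
Then $\eta(s)$ is a bounded deterministic matrix times $v$, so it is
$\cF_t$-measurable. It vanishes on $[t+\e,T]$. Set
\begin{equation}\label{YZ}
Y=P_2X+\eta,\qquad Z=P_2(C_\Th X+Dw).
\end{equation}
These processes are adapted and have the integrability required of a solution of
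\eqref{state}, and $Y(T)=HX(T)$. By the equations for $P_2$ and $\eta$,
\begin{align*}
dY-Z\,dW&=\big[(\dot P_2+P_2A_\Th)X+P_2Bw+\dot\eta\big]ds\\
&=-\big[(\wh A_\Th+\wh CP_2+\wh DP_2C_\Th)X+\wh C\eta+(\wh B+\wh DP_2D)w\big]ds\\
&=-(\wh AX+\wh Bu^\e+\wh CY+\wh DZ)\,ds.
\end{align*}
By uniqueness, $(X,Y,Z)$ is the state for the control $u^\e$.

\medskip

{\bf Step 2}. We compute the cost. In this step, functions of two time variables
are evaluated at $(s,t)$. By \eqref{YZ}, the integrand in \eqref{cost} for the
control $u^\e$ equals
\begin{equation}\label{running}
\begin{aligned}
\ip{\Xi X}{X}&+2\ip{(R\Th+D^\top P_2^\top NP_2C_\Th)X}{w}\\
&+\ip{(R+D^\top P_2^\top NP_2D)w}{w}+\ip{M\eta}{2P_2X+\eta},
\end{aligned}
\end{equation}
where $\Xi=Q+\Th^\top R\Th+P_2^\top MP_2+C_\Th^\top P_2^\top NP_2C_\Th$. This
$\Xi$ is the sum of the free terms in the equations for $P_1$ and $P_3$. It\^o's
formula therefore gives
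\begin{equation}\label{ito}
\begin{aligned}
d\ip{PX}{X}={}&\big[-\ip{\Xi X}{X}+2\ip{(B^\top P+D^\top PC_\Th)X}{w}
+\ip{D^\top PDw}{w}\big]ds\\
&+2\ip{PX}{C_\Th X+Dw}\,dW.
\end{aligned}
\end{equation}
The stochastic integral is a martingale by the Burkholder--Davis--Gundy
inequality, because both $\sup_s|X|$ and $(\int_t^T|C_\Th X+Dw|^2ds)^{1/2}$ are
square integrable. Put
$$
\Gamma(s,t)=R+D^\top\Pi D,\qquad L(s,t)=R\Th+B^\top P+D^\top\Pi C_\Th ,
$$
and let $\xi(s)=\mE_tX(s)$. By \eqref{closed},
\begin{equation}\label{xi}
\dot\xi=A_\Th\xi+Bw,\qquad\xi(t)=x.
\end{equation}
Integrate \eqref{running} and \eqref{ito} over $[t,T]$, add them, and apply
$\mE_t$. Since $P(T;t)=G_1(t)$, and since $v$ and $\eta$ are $\cF_t$-measurable,
we obtain
\begin{equation}\label{exact}
\begin{aligned}
2\cJ(t,x;u^\e)={}&\ip{P(t;t)x}{x}+\ip{G_2(t)P_2(t)x}{P_2(t)x}\\
&+\ip{G_2(t)\eta(t)}{2P_2(t)x+\eta(t)}\\
&+\int_t^{t+\e}\big[\ip{\Gamma v}{v}+2\ip{L\xi}{v}
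+\ip{M\eta}{2P_2\xi+\eta}\big]ds\qquad\text{a.s.}
\end{aligned}
\end{equation}
Taking $v=0$ shows that the first line on the right is $2\cJ(t,x;\bar u)$.

\medskip

{\bf Step 3}. We expand the other two lines as $\e\to0$. By \eqref{eta} and
\eqref{xi}, they are deterministic functions of $(x,v)$. We may thus treat $x$
and $v$ as fixed vectors. The constants in $O(\cdot)$ may depend on them, but not
on $s$ or $\e$. For \emph{every} $t$,
\begin{equation}\label{small}
\int_t^{t+\e}h\,ds\le\sqrt\e\,\Big(\int_t^{t+\e}h^2ds\Big)^{1/2}=o(\sqrt\e).
\end{equation}
Let $s\in[t,t+\e]$. Gronwall's inequality gives $\xi(s)=O(1)$ and
$\eta(s)=O(\e)$. Integrating \eqref{xi} and \eqref{eta}, we then get
$$
\xi(s)=x+O(\sqrt\e),\qquad \eta(t)=\int_t^{t+\e}Kv\,ds+O(\e^2).
$$
Next, $L(s,t)=O(h(s))$, and Assumption \ref{H1} and \eqref{holder} with $\tau=s$
give
\begin{gather*}
\Gamma(s,t)=\Sigma(s)+O(\sqrt\e),\qquad L(s,t)=L(s,s)+O(\sqrt\e\,h(s)),\\
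G_2(t)P_2(t)=G_2(s)P_2(s)+O(\sqrt\e).
\end{gather*}
Hence the second and third lines of \eqref{exact} are, respectively,
$$
2\int_t^{t+\e}\ip{K^\top G_2P_2x}{v}\,ds+O(\e^{3/2})
\quad\text{and}\quad
\int_t^{t+\e}\big[\ip{\Sigma v}{v}+2\ip{L(s,s)x}{v}+O(\sqrt\e\,h)\big]ds .
$$
By \eqref{abbr}, $L(s,s)+K^\top G_2P_2=\Sigma\Th+S$. Therefore
\begin{equation}\label{expansion}
\frac{\cJ(t,x;u^\e)-\cJ(t,x;\bar u)}{\e}
=\frac1\e\int_t^{t+\e}\Big[\frac12\ip{\Sigma v}{v}
+\ip{(\Sigma\Th+S)x}{v}\Big]ds+r_{t,\e}(x,v)\quad\text{a.s.}
\end{equation}
Here $r_{t,\e}$ is a deterministic function on $\dbR^n\times\dbR^k$. By
\eqref{small}, it tends to $0$ pointwise as $\e\to0$, for every $t\in[0,T)$.

\medskip

{\bf Step 4}. We conclude. If \eqref{cond} holds, the integral in
\eqref{expansion} is nonnegative for all $t,x,v,\e$, so $\Th$ is an equilibrium
strategy.

Conversely, let $\Th$ be an equilibrium strategy. Almost every $t$ is a Lebesgue
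point of both $\Sigma$ and $\Sigma\Th+S$. At such a point, \eqref{expansion}
yields
$$
\frac12\ip{\Sigma(t)v}{v}+\ip{(\Sigma\Th+S)(t)x}{v}\ge0
\qquad\text{for all }x\in\dbR^n,\ v\in\dbR^k .
$$
The choice $x=0$ gives $\Sigma(t)\ge0$. For each $v$, the second term is linear in
$x$ and bounded below, so it vanishes. Thus $(\Sigma\Th+S)(t)=0$.
\end{proof}

It remains to solve $\Sigma\Th+S=0$ for $\Th$. As in \cite{LM}, this is Penrose's
description \cite{Pe} of the solutions of a linear matrix equation.

\begin{proof}[Proof of Theorem \ref{main}]
Since $\Sigma$ is symmetric, $\Sigma^\dagger\Sigma=\Sigma\Sigma^\dagger$ is the
orthogonal projection onto $\cR(\Sigma)$.

Let $\Th$ be an equilibrium strategy, and let $(P_1,P_2,P_3)$ be the
corresponding solution of \eqref{ric}. By Theorem \ref{crit}, $\Sigma\ge0$ and
$S=-\Sigma\Th$ a.e. Hence $\cR(S)\subseteq\cR(\Sigma)$, and
$\Sigma^\dagger S=-\Sigma^\dagger\Sigma\Th$ has norm at most $|\Th|$. This proves
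\eqref{constr}, and also \eqref{feedback} with $\theta_0=\Th$.

Conversely, suppose that \eqref{ric}--\eqref{constr} hold. Then
$|\Th|\le|\Sigma^\dagger S|+|\theta_0|$, so $\Th$ is square integrable, and
$(P_1,P_2,P_3)$ is the solution of \eqref{ric} that it determines. The range
condition gives $\Sigma\Th=-\Sigma\Sigma^\dagger S=-S$. Together with
$\Sigma\ge0$, this is \eqref{cond}, so $\Th$ is an equilibrium strategy.
\end{proof}

\section{Proof of Theorem \ref{scalar}}\label{sec3}

The a priori bound in Step 1 below is that of \cite{LM}. Working directly with the
ODEs, in Bielecki's weighted norm \cite{B}, lets us dispense with the stochastic
representation of $P$ and the subdivision of $[0,T]$ used there.

\begin{proof}[Proof of Theorem \ref{scalar}]
{\bf Step 1}. We reduce the theorem to a fixed point problem on a bounded set. Let
$\Th\in L^2(0,T)$. The scalar linear equations for $P_1$ and $P_3$ in \eqref{ric}
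have nonnegative free terms and terminal values, so $p(t):=P(t;t)\ge0$. Hence,
almost everywhere,
$$
\Sigma\ge\delta+\delta p+\delta^2P_2^2,\qquad |S|\le\cC(1+p+P_2^2),
$$
with $\cC$ independent of $\Th$. So there is a constant $\rho$ such that
$\Phi(\Th):=-S/\Sigma$ maps all of $L^2(0,T)$ into
$$
\cB=\{\Th\in L^\infty(0,T):|\Th|\le\rho\ \text{a.e.}\}.
$$
Moreover, \eqref{constr} holds automatically, and both \eqref{feedback} and
\eqref{cond} reduce to $\Th=\Phi(\Th)$. Every solution of
\eqref{ric}--\eqref{constr} has $\Th\in L^2(0,T)$. It therefore suffices to show
that $\Phi$ has exactly one fixed point in $\cB$.

\medskip

{\bf Step 2}. We show that $\Phi$ is a contraction. By Gronwall's inequality,
$U(s;t)=(P_1(s;t),P_2(s),P_3(s;t))$ is bounded uniformly in $(s,t)$ and in
$\Th\in\cB$. System \eqref{ric} expresses $\dot U$ as a polynomial in $(U,\Th)$
with bounded coefficients, and $U(T;t)$ does not depend on $\Th$. So, for
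$\Th,\wt\Th\in\cB$ with solutions $U,\wt U$,
$$
|U(s;t)-\wt U(s;t)|\le\cC\int_s^T\big(|U(r;t)-\wt U(r;t)|
+|\Th(r)-\wt\Th(r)|\big)dr .
$$
Gronwall's inequality gives $|U(t;t)-\wt U(t;t)|\le\cC\int_t^T|\Th-\wt\Th|\,ds$.
Now $\Sigma(t)$ and $S(t)$ are polynomials in $U(t;t)$ with bounded coefficients,
and $\Sigma\ge\delta$. Hence there is $\lambda>0$, independent of $\Th$ and
$\wt\Th$, such that
$$
|\Phi(\Th)(t)-\Phi(\wt\Th)(t)|\le\lambda\int_t^T|\Th-\wt\Th|\,ds
\qquad\text{for a.e. }t.
$$
The set $\cB$ is complete for the norm
$\|f\|=\operatorname{ess\,sup}_te^{2\lambda t}|f(t)|$. Since
$\lambda\int_t^Te^{2\lambda(t-s)}ds\le\frac12$, we have
$\|\Phi(\Th)-\Phi(\wt\Th)\|\le\frac12\|\Th-\wt\Th\|$. Banach's fixed point
theorem finishes the proof.
\end{proof}

The last example justifies Remark \ref{rem}.

\begin{example}\label{ex2}
Let $m=n=k=T=1$ and
$$
\wh A=-A=\tfrac12,\qquad \wh B=-B=C=D=H=1,\qquad R(s,t)=N(s,t)=1-16(s-t),
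$$
and let all other data vanish. The weights are Lipschitz, and Assumption \ref{H2}
holds except for the signs of $R$ and $N$ off the diagonal.

For every $\Th\in L^2(0,1)$ we have $P_2\equiv1$ and $2A_\Th+C_\Th^2=\Th^2$. Put
$g=\Th^2+(1+\Th)^2\ge\frac12$ and $E(s,t)=\exp(\int_t^s\Th^2dr)\ge1$. Then
$$
p(t)=P(t;t)=\int_t^1E(s,t)g(s)\big(1-16(s-t)\big)ds,\qquad\Sigma=2+p,\qquad S=1.
$$
Suppose that $\Th$ is an equilibrium strategy. By Theorem \ref{crit},
$\Sigma\ge0$ and $\Sigma\Th=-1$ a.e. Thus $\Th<0$ and
$g+\Th^2p=1+2\Th+\Sigma\Th^2=1+\Th\le1$. The function $p$ is absolutely
continuous, and
$$
p'(t)=-g(t)-\Th(t)^2p(t)+16\int_t^1E(s,t)g(s)\,ds\ge-1+8(1-t)\qquad\text{a.e.}
$$
Since $p(1)=0$, we get $p(0)\le-3$. So $\Sigma<0$ near $t=0$, a contradiction.
Hence there is no equilibrium strategy, and by Theorem \ref{main} the system
\eqref{ric}--\eqref{constr} has no solution.
\end{example}

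\begin{thebibliography}{99}

\bibitem{B} A.~Bielecki, Une remarque sur la m\'ethode de
Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles
ordinaires, \emph{Bull. Acad. Polon. Sci. Cl. III} 4 (1956), 261--264.

\bibitem{CLW} Y.~Chen, Z.~Li and H.~Wang, Infinite-horizon time-inconsistent
stochastic linear-quadratic optimal control problems, arXiv:2612.38251 (2026).

\bibitem{HJZ} Y.~Hu, H.~Jin and X.~Y.~Zhou, Time-inconsistent stochastic
linear-quadratic control, \emph{SIAM J. Control Optim.} 50 (2012), 1548--1572.

\bibitem{LM} Q.~L\"u and B.~Ma, Time-inconsistent linear quadratic optimal control
problem for forward-backward stochastic differential equations, \emph{ESAIM
Control Optim. Calc. Var.} 30 (2024), Paper No.~76; arXiv:2312.08713.

\bibitem{LMW} Q.~L\"u, B.~Ma and H.~Wang, Forward-backward stochastic
linear-quadratic optimal controls: equilibrium strategies and non-symmetric
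Riccati equations, arXiv:2504.14288 (2025).

\bibitem{LZ} Q.~L\"u and X.~Zhang, \emph{Mathematical Control Theory for
Stochastic Partial Differential Equations}, Springer, Cham, 2021.

\bibitem{MY} J.~Ma and J.~Yong, \emph{Forward-Backward Stochastic Differential
Equations and Their Applications}, Lecture Notes in Math. 1702, Springer, Berlin,
1999.

\bibitem{Pe} R.~Penrose, A generalized inverse for matrices, \emph{Proc. Cambridge
Philos. Soc.} 51 (1955), 406--413.

\bibitem{Q} H.~Qian, Time inconsistent linear quadratic optimal control for mean
field games in Hilbert spaces, arXiv:2611.17180 (2026).

\bibitem{St} R.~H.~Strotz, Myopia and inconsistency in dynamic utility
maximization, \emph{Rev. Econ. Stud.} 23 (1955), 165--180.

\bibitem{SY} J.~Sun and J.~Yong, \emph{Stochastic Linear-Quadratic Optimal Control
Theory: Open-Loop and Closed-Loop Solutions}, Springer, Cham, 2020.

\bibitem{WYZ} H.~Wang, J.~Yong and C.~Zhou, Optimal controls for forward-backward
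stochastic differential equations: time-inconsistency and time-consistent
solutions, \emph{J. Math. Pures Appl.} 190 (2024), 103603.

\bibitem{TW} T.~Wang, On closed-loop equilibrium strategies for mean-field
stochastic linear quadratic problems, \emph{ESAIM Control Optim. Calc. Var.} 26
(2020), Paper No.~41.

\bibitem{Y} J.~Yong, Linear-quadratic optimal control problems for mean-field
stochastic differential equations---time-consistent solutions, \emph{Trans. Amer.
Math. Soc.} 369 (2017), 5467--5523.

\end{thebibliography}

\end{document}
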